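\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}\rule{6pt}{6pt}\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathop{\bf E}\nolimits}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Markov Codebooks for Deletion Channels over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kash, Mitzenmacher, Thaler, and Ullman build zero-error codes for the
adversarial deletion channel by drawing codewords from a symmetric
first-order Markov chain. The method works up to a deletion fraction of
$1-\gamma$, where $\gamma n$ is the asymptotic length of the longest common
subsequence of two independent outputs of length $n$. We ask how small
$\gamma$ can be made over an alphabet of $K$ letters. We prove that every
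irreducible reversible first-order chain has $\gamma\ge\sqrt{2/(3K)}$, so no
such chain improves on uniformly random strings by more than a constant
factor. Without reversibility we prove $\gamma=\Omega(K^{-2/3})$, which we do
not know to be tight. In contrast, second-order chains attain
$\gamma=O(1/K)$, the best order possible for any source. For sources that are
functions of a reversible chain with at most $S$ states, where $S\ge K$, the
optimum is $\Theta(1/K+1/\sqrt S)$.
\end{abstract}

\section{Introduction}

A codebook of strings of length $n$ survives an adversary who deletes $pn$
symbols exactly when no two codewords have a common subsequence of length
$(1-p)n$. Kash, Mitzenmacher, Thaler, and Ullman \cite{KMTU} turned this
observation into a method for finding codes. Fix a random source, and suppose
that the longest common subsequence (LCS) of two independent outputs is
exponentially concentrated around $\gamma n$. For $p<1-\gamma$, random outputs
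are so rarely confusable that they contain a codebook of positive rate. For
$p>1-\gamma$, almost every pair is confusable and the method stops. They
applied it to uniformly random bits and then to symmetric first-order Markov
chains. In their experiments, the Markov chains lowered $\gamma$ from about
$0.81$ to something near $0.75$.

In this work we ask how much a first-order chain can gain. Over two letters,
the whole gain is a modest constant factor in any case. The picture is
different over $K$ letters, an extension that \cite{KMTU} mentions for uniform
strings. Kiwi, Loebl, and Matou\v{s}ek \cite{KLM} proved that uniform strings
have $\gamma=(2+o(1))/\sqrt K$. On the other hand, Bukh, Guruswami, and
H{\aa}stad \cite{BGH} constructed codes of positive rate for every
$p<1-2/(K+\sqrt K)$. This is optimal for $K=2$, as Hamai \cite{Hamai} recently
showed, following the first nontrivial upper bound in \cite{GHL}. For large
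$K$ it is within a constant factor of the trivial limit $1-p\ge 1/K$.

So there is a factor of order $\sqrt K$ to be won. The good codes win it by
using runs at many widely separated scales, and a chain with $K$ states can
itself have about $K$ different time scales. Can a first-order chain exploit
them? To our knowledge this question has not been considered, and we know of
no earlier lower bound for general chains that is better than order $1/K$.

For symmetric chains, and more generally for reversible ones, the answer is
no. Our main result is that an irreducible reversible chain with stationary
distribution $\pi$ satisfies
\[
  \gamma^2\ \ge\ \frac23\sum_a \pi_a^2\ \ge\ \frac{2}{3K}.
\]
There is no assumption on the mixing time or on the transition probabilities.
For example, two independent random walks on any connected graph with $K$
vertices have an LCS of length at least $(0.816-o(1))\,n/\sqrt K$ as
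$n\to\infty$. By \cite{KLM}, uniform strings are therefore optimal among
reversible chains up to a factor of $\sqrt6+o(1)$.

For irreducible first-order chains that need not be reversible, we prove
$\gamma^3\ge\frac23\sum_a\pi_a^3$. Hence every such chain misses the best
codes by a factor of order at least $K^{1/3}$. One more letter of memory
removes the obstacle: we construct a second-order chain with $\gamma=O(1/K)$.
The construction also determines, up to constant factors, the best $\gamma$
for a function of a reversible chain with a given number of states.

The closest earlier results concern permutations. The Erd\H{o}s--Szekeres
theorem \cite{ES} says that for two permutations of $n$ letters, the LCS times
the LCS with one of them reversed is at least $n$. Beame and Huynh-Ngoc
\cite{BH} showed that the three pairwise LCS lengths of three permutations
have product at least $n$. Houdr\'e and Xu \cite{HX} deduced that two i.i.d.\
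permutations have expected LCS at least $n^{1/3}$, in response to a conjecture
of Bukh and Zhou \cite{BZ}. Our two lower bounds are analogues of these two
inequalities. The new difficulty is that letters repeat. Repetition is what
makes the codes of \cite{BGH} possible, and the analogues are false for
general stationary sources. In a different direction, Con, Doron, and Ribeiro
\cite{CDR} give a negative result on first-order Markov codes for list
decoding from deletions.

Formally, a \textit{source} is a two-sided stationary ergodic sequence over a
finite alphabet. All Markov chains are finite, irreducible, and stationary,
and they may be periodic. (A second-order chain is irreducible if the chain of
consecutive pairs that occur in it is.) Let $L(x,y)$ be the length of the LCS
of $x$ and $y$. For independent copies $X,Y$ of a source, let
\[
  e(m,n)=\E\,L(X_1\cdots X_m,\;Y_1\cdots Y_n).
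\]
This function is superadditive, so as in \cite{CS} the limit
$\gamma=\lim e(n,n)/n=\sup e(n,n)/n$ exists. It is also symmetric, so
$2e(m,n)\le e(m+n,m+n)$, and therefore
\begin{equation}\label{eq:mean}
  e(m,n)\le \gamma\,(m+n)/2 .
\end{equation}
Reversing a source in time does not change $\gamma$. Matching only the most
frequent letter shows that $\gamma\ge1/K$ for every source on $K$ letters.

\section{A Stationary Form of the Longest Common Subsequence}
\label{sec:tools}

Our starting point is Seidenberg's proof \cite{Seid} of the
Erd\H{o}s--Szekeres theorem. Label each pair of positions holding equal
letters by the length of the longest increasing sequence of such pairs ending
there, and also by the length of the longest decreasing one. For permutations
the two labels identify the pair, so there cannot be too few labels. When
letters repeat, many pairs in one row or column can share both labels. We will
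measure the area that each pair occupies in the plane of labels, and use the
Markov property to bound its expectation from below.

It helps to have labels with stationary increments. Fix a source and a number
$c>\gamma/2$. For a left-infinite string $A$, let $A^{[m]}$ be its last $m$
letters, and let $A^-$ be $A$ with its last letter removed. Define
\[
  D(A,B)=\sup_{m,n\ge0}\ \bigl\{L(A^{[m]},B^{[n]})-c(m+n)\bigr\}.
\]
This is a local alignment score with a linear penalty, of the kind studied by
Arratia and Waterman \cite{AW}. It plays the role that stationary cocycles
play in last-passage percolation \cite{GRS}. Note that $D$ is symmetric and
nonnegative. We also define
\[
  t(A,B)=c+\tfrac12\bigl[D(A,B)-D(A^-,B)\bigr]
          +\tfrac12\bigl[D(A,B^-)-D(A^-,B^-)\bigr].
\]
Informally, $t(A,B)$ is the value of the last letter of $A$ when $A$ is
aligned with $B$.

\begin{lemma}\label{lem:D}
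Let $A$ and $B$ be the pasts of two independent copies of the source. Almost
surely $D(A,B)$ is finite, and
\[
  -c\le D(A,B)-D(A^-,B)\le 1 .
\]
In particular $t(A,B)\ge0$. If $A$ and $B$ end in the same letter, then
$t(A,B)+t(B,A)\ge1$.
\end{lemma}

\begin{proof}
Fix integers $u,v\ge0$. By Kingman's subadditive ergodic theorem
\cite{Kingman}, $L(A^{[ku]},B^{[kv]})/k$ converges almost surely and in mean.
The limit is unchanged when either string alone is shifted by one place. The
strings are independent and ergodic, so the limit is a constant, and by
(\ref{eq:mean}) it is at most $\gamma(u+v)/2$.

Now fix $M$. Given $m$ and $n$, put $k=\lceil (m+n)/M\rceil$,
$u=\lceil m/k\rceil$, and $v=\lceil n/k\rceil$. Then $u+v\le M+2$, so only
finitely many pairs $(u,v)$ arise. Hence almost surely
\[
  \limsup_{m+n\to\infty}\frac{L(A^{[m]},B^{[n]})}{m+n}
  \le\frac{\gamma}{2}\cdot\frac{M+2}{M}.
\]
This is less than $c$ for large $M$, so $D(A,B)$ is finite.

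Appending a letter to a suffix of $A^-$ increases the penalty by $c$ and the
LCS by $0$ or $1$. The terms with $m=0$ in the definition of $D(A,B)$ are at
most $0$. This gives both bounds on the increment. If the last letters agree,
appending them to suffixes of $A^-$ and $B^-$ gives
$D(A,B)\ge D(A^-,B^-)+1-2c$. Finally,
$t(A,B)+t(B,A)=2c+D(A,B)-D(A^-,B^-)$.
\end{proof}

Among strings that end in the same letter, then, $t$ dominates a fractional
tournament. The next lemma is what will deal with repeated letters.

\begin{lemma}\label{lem:tour}
Let $A,B,C$ be i.i.d., and suppose that almost surely $t(A,B)\ge0$ and
$t(A,B)+t(B,A)\ge1$. Then
\[
  \E\,t(A,B)\ge\tfrac12
  \qquad\mbox{and}\qquad
  \E\,[t(A,B)\,t(B,C)]\ge\tfrac16 .
\]
\end{lemma}

\begin{proof}
Dividing $t(A,B)$ by $t(A,B)+t(B,A)$ can only decrease it, so we may assume
that this sum is $1$. The first claim follows by symmetry. For the second,
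orient the three edges of a triangle with vertices $A,B,C$ independently,
choosing $A\to B$ with probability $t(A,B)$, and likewise for the other two
edges. Every orientation of a triangle contains a directed path through all
three vertices. There are six possible paths, and each is present with
probability $\E[t(A,B)t(B,C)]$.
\end{proof}

The last tool replaces the pigeonhole principle. It is a standard consequence
of the fact that the Jacobian determinant is a null Lagrangian
\cite[Section 8.1.4]{Evans}: if $\psi$ is Lipschitz and vanishes on the
boundary of a cube, then $\det(M+\nabla\psi)$ has average $\det M$ over the
cube, for every constant matrix $M$. (The Lipschitz case follows from the
smooth case by extending $\psi$ by zero and mollifying.)

\begin{lemma}\label{lem:vol}
Let $\Phi(z)=Mz+\psi(z)$ for $z\in\Z^d$, where $M$ is a fixed $d\times d$
matrix and $\psi$ is a stationary $\R^d$-valued random field whose increments
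between neighboring points are bounded by a constant. Extend $\Phi$
multilinearly to each unit cube. Then
\[
  \E\int_{[-1,0]^d}\det\nabla\Phi=\det M .
\]
\end{lemma}

\begin{proof}
Suppose first that $\psi$ is bounded. On the cube $[0,n]^d$, let $\chi$ be the
minimum of $1$ and the distance to the boundary. The Jacobian of
$Mz+\chi(z)\psi(z)$ has integral $n^d\det M$. This map agrees with $\Phi$
outside a layer of volume $O(n^{d-1})$, on which both Jacobians are bounded.
Take expectations, divide by $n^d$, and use stationarity.

In general, truncate each coordinate of $\psi$ to $[-R,R]$ at the lattice
points. This preserves stationarity and the bound on the increments. The
integral over a unit cube is a polynomial in the increments along its edges,
so bounded convergence applies as $R\to\infty$.
\end{proof}

\section{A Bound for Reversible Chains}

\begin{theorem}\label{thm:rev}
Every irreducible reversible first-order Markov chain with stationary
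distribution $\pi$ satisfies
\[
  \gamma^2\ge\frac23\sum_a\pi_a^2 .
\]
In particular, $\gamma\ge\sqrt{2/(3K)}$ if the chain has at most $K$ states.
\end{theorem}

\begin{proof}
Fix $c>\gamma/2$, and let $X$ and $Y$ be independent copies of the chain. We
use the past of $X$, the past of $Y$, and the future of $Y$ read backward:
\[
  A_i=(\ldots,X_{i-1},X_i),\qquad
  B_j=(\ldots,Y_{j-1},Y_j),\qquad
  C_j=(\ldots,Y_{j+1},Y_j).
\]
By reversibility $C_j$ has the same law as $B_j$, so Lemma~\ref{lem:D} applies
both to $(A_i,B_j)$ and to $(A_i,C_j)$. Define the two labels
\[
  F(i,j)=c(i-j)+D(A_i,C_{j+1}),\qquad
  G(i,j)=c(i+j)+D(A_i,B_j).
\]
The map $\Phi=(F,G)$ satisfies the hypotheses of Lemma~\ref{lem:vol}, with
$\det M=2c^2$.

Write $A,B,C$ for $A_0,B_0,C_0$, and note that $A_{-1}=A^-$, $B_{-1}=B^-$, and
$C_1=C^-$. By the definition of $t$, the averages of
$\partial_1F,\ \partial_2F,\ \partial_1G,\ \partial_2G$ over the square
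$[-1,0]^2$ are, respectively,
\[
  t(A,C),\qquad -t(C,A),\qquad t(A,B),\qquad t(B,A).
\]
For a bilinear function, $\partial_1$ depends only on the second coordinate
and $\partial_2$ only on the first. So the integral of each of the two
products in the Jacobian is the product of the averages, and
Lemma~\ref{lem:vol} gives the identity
\begin{equation}\label{eq:area}
  2c^2=\E\bigl[t(B,A)\,t(A,C)+t(C,A)\,t(A,B)\bigr].
\end{equation}

The quantity inside the expectation is nonnegative, so we may discard the
event $X_0\ne Y_0$. Condition on $X_0=Y_0=a$, which has probability $\pi_a^2$.
By the Markov property, $B$ and $C$ are now independent, and both are
independent of $A$. By reversibility all three have the same law. They all end
in $a$, so Lemmas~\ref{lem:D} and~\ref{lem:tour} show that each product in
(\ref{eq:area}) has conditional expectation at least $1/6$. Therefore
\[
  2c^2\ge\frac13\sum_a\pi_a^2 .
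\]
Letting $c$ decrease to $\gamma/2$ proves the first claim. The second follows
from $\sum_a\pi_a^2\ge1/K$.
\end{proof}

Together with \cite{KLM}, this shows that the infimum of $\gamma$ over
reversible chains on $K$ letters lies between $\sqrt{2/3}/\sqrt K$ and
$(2+o(1))/\sqrt K$. The same holds for the smaller class of chains with a
symmetric transition matrix, which contains the uniform source.

It is worth seeing where the Markov property enters. Identity (\ref{eq:area})
holds for every source that is invariant under time reversal. If such a source
remembers the scale on which it is currently oscillating, then $B$ and $C$
resemble each other. One can then have $t(A,B)\approx t(A,C)\approx0$ or
$t(B,A)\approx t(C,A)\approx0$ at almost every pair of equal letters, so that
these pairs contribute almost no area. In a first-order chain, $B$ and $C$ are
independent samples given the letter, and $A$ falls between them in the
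tournament at least a third of the time. Splitting two Markov paths into
independent pasts and futures at a common state is a familiar step in the
study of their intersections; see, for example, \cite{LPS}.

\section{A Bound for All First-Order Chains}

Without reversibility, a past cannot be compared with a future. We use three
copies of the chain in place of two, following the three-permutation
inequality of \cite{BH}. It is important that two of the labels be computed
from the pasts and the third from the futures. If all three came from the
pasts, we would need directed triangles, and a tournament may have none.

\begin{theorem}\label{thm:gen}
Every irreducible first-order Markov chain with stationary distribution $\pi$
satisfies
\[
  \gamma^3\ge\frac23\sum_a\pi_a^3 .
\]
In particular, $\gamma\ge(2/3)^{1/3}K^{-2/3}$ if the chain has at most $K$
states.
\end{theorem}

\begin{proof}
Fix $c>\gamma/2$. Let $X,Y,Z$ be independent copies of the chain, with pasts
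$A_i,B_j,C_k$. Let
\[
  U_i=(\ldots,X_{i+1},X_i),\qquad W_k=(\ldots,Z_{k+1},Z_k).
\]
These are pasts of the time-reversed chain. That chain has the same $\gamma$,
so Lemma~\ref{lem:D} applies to $(W_k,U_i)$ as well. Define $\Phi=(F,G,H)$ on
$\Z^3$ by
\begin{align*}
  F(i,j,k)&=c(i+j)+D(A_i,B_j),\\
  G(i,j,k)&=c(j+k)+D(B_j,C_k),\\
  H(i,j,k)&=c(k+i)-D(W_{k+1},U_{i+1}).
\end{align*}
The linear part has determinant $2c^3$, and
\[
  \det\nabla\Phi=\partial_1F\,\partial_2G\,\partial_3H
                +\partial_2F\,\partial_3G\,\partial_1H .
\]
On the cube $[-1,0]^3$, each factor depends on a single coordinate, and the
three factors in each product depend on three different coordinates. So the
integrals again factor. Dropping the subscript $0$, we obtain from
Lemma~\ref{lem:vol}
\[
  2c^3=\E\bigl[t(A,B)\,t(B,C)\,t(W,U)+t(C,B)\,t(B,A)\,t(U,W)\bigr].
\]

Every factor is nonnegative. Condition on $X_0=Y_0=Z_0=a$, which has
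probability $\pi_a^3$. Then $A,B,C$ are i.i.d., the strings $U,W$ are i.i.d.,
and by the Markov property the first group is independent of the second. All
five strings end in $a$. By Lemma~\ref{lem:tour}, each of the two products has
conditional expectation at least $\frac16\cdot\frac12$. Hence
$2c^3\ge\frac16\sum_a\pi_a^3$. Let $c$ decrease to $\gamma/2$, and use
$\sum_a\pi_a^3\ge K^{-2}$ for the last claim.
\end{proof}

Thus, whatever its transition matrix, a first-order chain on $K$ letters
produces codewords that are confusable with probability tending to $1$ once
$p>1-0.87K^{-2/3}$.

\section{Using Second-Order Markov Chains}

We now show that slightly more memory suffices. The idea that strings with
very different run lengths have a short LCS comes from \cite{BZ,BM,BGH}. What
we need to add is a way to remember the current run length with few states. We
make no attempt to optimize constants.

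The building block is the \textit{sticky chain} on $\Z_k$ with parameter
$\Lambda\ge1$. At each step, with probability $1/\Lambda$ it
\textit{refreshes} and draws a new uniform letter, and otherwise it repeats
the previous letter. For $k=2$ these are the chains used in \cite{KMTU}. The
refreshes cut the output into \textit{blocks}. The blocks carry independent
uniform letters and have independent geometric lengths of mean $\Lambda$.

Given two outputs of length $n$, a \textit{path} is a sequence of distinct
pairs, each consisting of one block from each output, that is nondecreasing in
both coordinates. A path \textit{agrees} if the two blocks in each pair carry
the same letter. Its \textit{weight} is the total length of the blocks that
appear in it, each counted once.

\begin{lemma}\label{lem:sticky}
Fix $k$ and $\Lambda$, and let $N=\lceil2n/\Lambda\rceil$. Except with
probability $e^{-\Omega(n)}$, two independent outputs of length $n$ of the
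sticky chain have at most $N$ blocks each, and every agreeing path has weight
at most $33n/\sqrt k$.
\end{lemma}

\begin{proof}
The bound on the number of blocks is a Chernoff bound. The bound on the weight
is trivial for $k<16$, so let $k\ge16$. We consider the first $N$ complete
blocks of each chain, which can only increase weights.

There are at most $\binom{N+r-1}{r}^2$ paths with $r$ pairs. Each pair in a
path contains a block that appears in no earlier pair, so the path agrees with
probability $k^{-r}$. The length $\ell$ of a block satisfies
$\E\,e^{\ell/(2\Lambda)}\le2$, and the path contains at most $2r$ blocks.
Since lengths are independent of letters,
\[
  \E\sum_{\text{agreeing paths}}e^{\text{weight}/(2\Lambda)}
  \le\sum_{r\ge0}\binom{N+r-1}{r}^2\Bigl(\frac4k\Bigr)^r
  \le\Bigl(1-\frac2{\sqrt k}\Bigr)^{-2N}
  \le e^{8N/\sqrt k}.
\]
By Markov's inequality, some agreeing path has weight above $33n/\sqrt k$ with
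probability at most $\exp\bigl(-n/(2\Lambda\sqrt k)+O(1)\bigr)$.
\end{proof}

A common subsequence of length $\ell$ determines an agreeing path of weight at
least $2\ell$. So the sticky chain has $\gamma\le16.5/\sqrt k$, and
(\ref{eq:mean}) gives
\begin{equation}\label{eq:same}
  e(m,n)\le 9(m+n)/\sqrt k \qquad\text{for all } m,n .
\end{equation}
Two sticky chains with very different parameters have a much shorter LCS.

\begin{lemma}\label{lem:scales}
Fix $k$ and $\Lambda$, and let $\Lambda'$ be sufficiently large. Take
independent outputs of lengths $m$ and $n$ from the sticky chains on $\Z_k$
with parameters $\Lambda$ and $\Lambda'$. For all $m$ and $n$, their expected
LCS is at most $2(m+n)/k$.
\end{lemma}

\begin{proof}
By the ergodic theorem there is an $M$ such that, in $M$ steps of the first
chain, the expected count of the most frequent letter is at most $2M/k$. Let
$\Lambda'\ge kM$. Cut the first string into windows of length at most $M$, all
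but the last of length exactly $M$, and consider any common subsequence.

A window that is matched into a single block of the second string contributes
at most the count of its most frequent letter. Any other window contributes at
most $M$, and its matches straddle a block boundary of the second string.
Different windows straddle different boundaries. So the expected LCS is at
most
\[
  \Bigl(\frac mM+1\Bigr)\frac{2M}{k}+\frac{Mn}{\Lambda'}
  \le\frac{2(m+n)}k+\frac{2M}k .
\]
To remove the last term, apply this bound to $(rm,rn)$, use superadditivity,
and let $r\to\infty$.
\end{proof}

We next let the parameter itself change slowly. A \textit{function of a chain}
is a source obtained by applying a fixed map to each state of the chain.

\begin{theorem}\label{thm:hidden}
For all $k,h\ge1$ there is a source on $k$ letters that is a function of an
irreducible symmetric chain with $kh$ states and has
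\[
  \gamma\le\frac5k+\frac{300}{\sqrt{kh}} .
\]
Consequently, for $S\ge K$, the infimum of $\gamma$ over sources on $K$
letters that are functions of an irreducible reversible chain with at most $S$
states is $\Theta(1/K+1/\sqrt S)$, with absolute implied constants.
\end{theorem}

\begin{proof}
Choose $k\le\Lambda_0<\Lambda_1<\cdots<\Lambda_{h-1}$ so that
Lemma~\ref{lem:scales} applies to every two of them, and write
$\Lambda_*=\Lambda_{h-1}$. Let $\Lambda\ge\Lambda_*$ be chosen later. The
state at time $i$ is a pair $(g_i,u_i)$. The \textit{class} $g_i$ follows the
sticky chain on $\Z_h$ with parameter $\Lambda$. The letter $u_i\in\Z_k$ is
redrawn uniformly whenever the class refreshes, and at other times it is
redrawn with probability $1/\Lambda_{g_i}$. The transition matrix is symmetric
and has positive entries. The source is the sequence $(u_i)$.

Take two independent outputs of length $n$. Condition on both class sequences
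and their refresh times, and assume that they satisfy the conclusion of
Lemma~\ref{lem:sticky}, with $h$ in place of $k$. Different class blocks now
hold independent strings, and a block of class $g$ holds an output of the
sticky chain with parameter $\Lambda_g$.

Given a common subsequence, group its matched pairs of positions according to
the pair of class blocks that contains them. These pairs of blocks form a
path, so there are at most $2N$ groups. The $l$th group spans an interval
$I_l$ in the first string and an interval $J_l$ in the second. Each interval
lies in one class block, the $I_l$ are disjoint and increasing, and so are the
$J_l$. The length of the subsequence is at most $T=\sum_l L_l$, where $L_l$ is
the LCS of the substrings on $I_l$ and $J_l$.

Fix one such system of intervals. The groups whose two classes differ
contribute at most $(2/k)\cdot2n$ to $\E\,T$, by Lemma~\ref{lem:scales}. The
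groups whose classes are equal form an agreeing path of class blocks, so their
intervals have total length at most $33n/\sqrt h$. By (\ref{eq:same}),
\[
  \E\,T\le\frac{4n}{k}+\frac{297n}{\sqrt{kh}} .
\]
Reveal the $2n$ letters one at a time. The continuations from two different
values of a letter can be coupled so that they agree from the next redraw
onward. They then differ in at most $\Lambda_*$ positions in expectation, and
changing one letter changes $T$ by at most $1$. So the Doob martingale of $T$
has increments bounded by $\Lambda_*$, and Azuma's inequality gives
\[
  {\bf Pr}\,[\,T>\E\,T+n/k\,]\le\exp\bigl(-n/(4k^2\Lambda_*^2)\bigr).
\]

The number of systems of intervals is at most $2N\binom{n+4N}{4N}^2$. This is
at most $e^{\delta n+o(n)}$, where $\delta\to0$ as $\Lambda\to\infty$. Choose
$\Lambda$ so large that $\delta<1/(4k^2\Lambda_*^2)$. By a union bound, the
LCS is at most $5n/k+297n/\sqrt{kh}$ except with probability $e^{-\Omega(n)}$.
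This proves the first claim.

For the second claim, the upper bound follows by taking $k=K$ and
$h=\lfloor S/K\rfloor$. For the lower bound, we always have $\gamma\ge1/K$.
Applying a map to the states cannot shorten a common subsequence, so
Theorem~\ref{thm:rev} also gives $\gamma\ge\sqrt{2/(3S)}$.
\end{proof}

So among functions of reversible chains, on the order of $K^2$ states are
necessary and sufficient for $\gamma=O(1/K)$. That is as many states as two
consecutive letters can record, which suggests our last result.

\begin{theorem}\label{thm:second}
There is an absolute constant $C$ such that, for every $K$, some irreducible
second-order Markov chain on at most $K$ letters has $\gamma\le C/K$.
\end{theorem}

\begin{proof}
We may assume $K\ge3$. Let $k=h=\lfloor K/3\rfloor$, and let $(g_i,u_i)$ be
the chain from the proof of Theorem~\ref{thm:hidden}. We use the $3k$ letters
$a_v,b_v,s_v$ for $v\in\Z_k$. At step $i$ we output two letters:
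\[
  s_{g_i}\,b_{u_i+g_i}\quad\text{if $u_i$ has just been redrawn},\qquad
  a_{u_i}\,b_{u_i+g_i}\quad\text{otherwise}.
\]
Shifting the output by $0$ or $1$ places at random makes it stationary.

To see that the output is a second-order chain, consider its last two letters.
\begin{itemize}
\item If they are $a_ub_v$ or $s_gb_v$, they determine the current state
$(g,u)$ through $v=u+g$. The state determines the law of the next letter.
\item If they are $b_va_u$, no redraw has occurred, and the next letter is
$b_v$.
\item If they are $b_vs_g$, the next letter is $b_{v'}$, with $v'$ uniform and
independent of the past.
\end{itemize}
The chain is irreducible because every state can be reached in one redraw.

Now take two independent outputs of $n$ steps, that is, of length $2n$, and
any common subsequence. Its $a$-letters give a common subsequence of the two
sequences $(u_i)$. Its $b$-letters give a common subsequence of the two
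sequences $(u_i+g_i)$. The sequence $(u_i+g_i)$ has the same law as $(u_i)$,
because the class is constant between redraws and each redraw is uniform.
Finally, the number of $s$-letters is at most the number of redraws, whose
expectation is at most $n/\Lambda+n/\Lambda_0\le2n/k$. By
Theorem~\ref{thm:hidden}, the expected LCS is at most
\[
  2\cdot\frac{305\,n}{k}+\frac{2n}{k}.
\]
Dividing by $2n$ gives $\gamma\le306/k$, and $k\ge K/5$.
\end{proof}

The LCS bounds in this section fail with exponentially small probability, and
a Chernoff bound gives the same for the number of redraws. The method of
\cite{KMTU} therefore applies: for a suitable absolute constant $C'$, a
sufficiently small exponential number of random outputs of this chain is, with
high probability, a codebook correcting a $1-C'/K$ fraction of deletions.

\section{Conclusion}

We have shown that over $K$ letters the best value of $\gamma$ is
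$\Theta(K^{-1/2})$ for reversible first-order chains and $\Theta(K^{-1})$ for
second-order chains. For first-order chains in general we have only placed it
between $\Omega(K^{-2/3})$ and $O(K^{-1/2})$.

Closing this gap is the most natural question left open. We expect $K^{-1/2}$
to be the truth, but our proof of Theorem~\ref{thm:rev} needs the past and the
future of a state to have the same law, and we do not see a substitute for
this.

The constants are also of interest. Our lower bounds say nothing new about the
binary chains of \cite{KMTU}, since $\sqrt{1/3}$ is below the value $2-\sqrt2$
that \cite{Hamai} establishes for all codes of positive rate. For large $K$,
the best constant for reversible chains is between $\sqrt{2/3}$ and $2$. Can
the factor $2/3$ in Theorem~\ref{thm:rev} be removed? The resulting inequality
would be tight for a single state. Finally, we do not know whether chains of
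some fixed order can reach $\gamma=(2+o(1))/K$, and so match the codes of
\cite{BGH} to first order.

\end{document}
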